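# Causal Identification with Context-Specific Independence Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification asks whether the effect of an intervention is determined by a causal graph and the law of the observed variables. For ordinary graphs it has a complete calculus and a polynomial-time algorithm. We study the version in which the graph also records *context-specific independences*: for example, a drug may be known to have no effect in carriers of a mutation. Tikka, Hyttinen and Karvanen (2019) showed that this version is NP-hard and asked whether a comparable theory is possible. We prove that it is not. With all variables binary, non-identifiability is complete for the succinct existential theory of the reals, and hence NEXP-hard. If the finite domains of the latent variables and of just two observed variables are left unspecified, identifiability is undecidable, so no sound and complete calculus exists. Both results hold for strictly positive semi-Markovian models in which only the outcome has context-specific independences and all contexts are observed. When contexts may be latent, identifiability at almost all parameter values is undecidable too.

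## 1 Introduction

Given a treatment $X$, an outcome $Y$ and a causal graph with latent variables, we want to know whether observational data determine $P(Y\mid do(X))$. This problem is well understood (Pearl, 1995; Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). The ID algorithm decides it in polynomial time without looking at the domains of the variables. Every positive answer has a derivation in the do-calculus, and every negative answer is witnessed by a subgraph called a hedge.

An analyst often knows more than a graph can express. The dose of an antibiotic affects a bacterial count, except when the bacteria carry a resistance mutation. Such a statement is a *context-specific independence* (Boutilier et al., 1996). It can be recorded as a label on an edge, which gives a labeled directed acyclic graph, or LDAG (Pensar et al., 2015).

Tikka et al. (2019) formulated identification for binary LDAGs, gave a sound calculus, and proved that non-identifiability is NP-hard. In their Section 7 they ask for an analogue of hedges, the ID algorithm and the completeness theorems, if one is possible. Mokhtarian et al. (2022) obtained a complete algorithm when the contexts are values of observed root variables. To our knowledge, NP-hardness has remained the best lower bound for the general problem. In a different extension of identification, Kivva et al. (2026) show that the do-calculus is incomplete.

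Stronger lower bounds are known when the input can impose equations or deterministic relations on a model. Examples are satisfiability of formulas about probabilities (van der Zander et al., 2023), identification of linear models at a given covariance matrix (Dörfler et al., 2024), and implication between arbitrary conditional independences (Kühne & Yashfe, 2022; Li, 2023). These results do not apply directly here. An LDAG contains no numbers, and its parameters vary freely over a product of open simplices.

**Our Contributions** We determine the complexity of identification in LDAGs, both for binary variables and for unspecified finite domains. Our main tool turns a system of polynomial and averaging equations into an LDAG whose effect is non-identifiable exactly when the system is solvable. In the binary case, this unconditionally rules out short, efficiently checkable certificates for either answer. With unspecified domains it rules out every complete algorithm and every complete calculus. A second construction shows that undecidability persists when parameter sets of measure zero are ignored.

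## 2 Labeled Graphs and Identifiable Effects

**Preliminaries** Each node of a directed acyclic graph (DAG) is either observed or latent. It is also declared either *binary* or *free*. A free node has an unspecified finite domain with at least two values.

**Definition 2.1.** An LDAG is a DAG in which each edge $A\to B$ carries a label. A label is a possibly empty list of *contexts*, each assigning values to some binary parents of $B$ other than $A$. A *model* consists of domains for the free nodes and a strictly positive table $P(b\mid \mathrm{pa}(B))$ for each node. This table must not depend on the value of $A$ when the other parents agree with a context in the label of $A\to B$.

Parents that a context does not mention are the wildcards of Tikka et al. (2019). Their setting is the one in which all nodes are binary. The input size is the size of the graph and its labels. The joint law is the product of the tables, and $do(X=x)$ replaces the table of $X$ by a point mass. Throughout, $X$ and $Y$ are observed and binary.

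**Definition 2.2.** The effect $P(Y\mid do(X))$ is *identifiable* if any two models with the same observed domains and the same observed law agree on it.

We call an LDAG *plain* if:

- every latent node is a root with exactly two children, both observed;
- only edges into $Y$ have nonempty labels;
- contexts mention only observed nodes.

Our graphs also follow the two conventions of Pensar et al. (2015). They are *regular*, meaning that no edge is inactive in every context. They are *maximal*, meaning that no label can cover a further configuration without shrinking the set of models.

**Complexity Classes** The class $\mathrm{succ}\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an exponentially long existential sentence over the reals, described by a Boolean circuit (van der Zander et al., 2023). It equals nondeterministic exponential time on a real RAM, and $\mathrm{NEXP}\subseteq \mathrm{succ}\exists\mathbb R\subseteq\mathrm{EXPSPACE}$ (Bläser et al., 2024). We write $\Sigma^0_1$ for the recursively enumerable problems.

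**Proposition 2.1.** *Non-identifiability is in $\Sigma_1^0$. For LDAGs whose free nodes are all latent roots, it is in $\mathrm{succ}\exists\mathbb R$.*

*Proof.* For fixed domains, the existence of two models with equal observed laws and different effects is a sentence over the reals, which is decidable (Tarski, 1951). Enumerating domains gives the first claim.

For the second, let $d$ be the number of observed nodes. The observed law and the two interventional probabilities form a vector in $\mathbb R^{2^d+2}$. This vector is a convex combination indexed by the values of any given latent root. By Carathéodory's theorem, we can reduce each free root in turn to at most $2^d+3$ values without changing the vector, duplicating a value if only one remains. No context mentions a free node, so the labels still hold. A real RAM can now guess both models and compare them in exponential time. ∎

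## 3 Encoding Equations Through the Outcome Mechanism

We first introduce the systems of equations to be encoded. We then give the construction and its consequences, and end with the result on open sets of parameters.

### 3.1 Table Systems

**Definition 3.1.** A *table system* has index variables $z=(z_1,\dots,z_n)$. Its unknowns are a strictly positive distribution $\mu_j$ for each $z_j$, and real tables $f_1,\dots,f_m$. Table $f_i$ is a function of the coordinates in a prescribed set $N_i\subseteq\{1,\dots,n\}$. Each equation must hold for all $z$ and has one of the forms
$$q(f_1,\dots,f_m)=0\qquad\text{or}\qquad f_c=\mathbb E_j f_a\quad(j\notin N_c).$$
Here $q$ is a formula built with $0,1,+,-,\times$, and $\mathbb E_j$ averages over $z_j\sim\mu_j$. We consider solutions on finite domains $\mathcal Z_1,\dots,\mathcal Z_n$ of size at least two.

Prescribing the arguments of each table is the device behind dependency-quantified Boolean formulas (Peterson & Reif, 1979).

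**Proposition 3.1.** *Solvability of table systems on binary domains is $\mathrm{succ}\exists\mathbb R$-hard. Solvability on some finite domains is $\Sigma_1^0$-hard, already for $n=2$.*

A *normal* system has tables $p_i$ with values in $(0,1)$, whose odds we denote by $o_i=p_i/(1-p_i)$. Its equations have the following forms, with $a,b,c$ distinct. The last three columns define data used below.

| Equation | $S$ | $\mathcal A$ | $J$ |
|---|---|---|---|
| $o_c=o_a$ | $\{a\}$ | $\{\{a\}\}$ | $\emptyset$ |
| $o_c=o_a+o_b$ | $\{a,b\}$ | $\{\{a\},\{b\}\}$ | $\emptyset$ |
| $o_c=o_ao_b$ | $\{a,b\}$ | $\{\{a,b\}\}$ | $\emptyset$ |
| $p_c=\mathbb E_jp_a$, with $j\notin N_c$ | $\{a\}$ | $\{\{a\}\}$ | $\{j\}$ |

**Lemma 3.2.** *Every table system can be converted in polynomial time into a normal system with the same index variables that is solvable on exactly the same domains.*

We prove these two results in Appendices A.1 and A.2.

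For an equation $e$ of a normal system, put $T=S\cup\{c\}$ and $\mathcal A^+=\mathcal A\cup\{\{c\}\}$. For $A\subseteq T$ let
$$\pi(z,A)=\prod_j\mu_j(z_j)\prod_{i\in A}p_i(z)\prod_{i\in T\setminus A}(1-p_i(z)).$$
The *residual* of $e$ is
$$\rho_e(z_{-J})=\sum_{z_J}\Big[\sum_{A\in\mathcal A}\pi(z,A)-\pi(z,\{c\})\Big].\tag{1}$$
Equation $e$ holds if and only if $\rho_e\equiv0$. For the first three forms, divide by $\pi(z,\emptyset)$. For the last, use $p_a(1-p_c)-p_c(1-p_a)=p_a-p_c$.

**Why the equations cannot be imposed directly** Labels only equate rows within the table of one node. They cannot force that table to be a sum or a product of other tables. We therefore leave the tables unconstrained and make every violation informative: the product of the effect and any residual will be observable. As with the ratio formula for an instrumental variable, identification can then fail only where the denominators vanish.

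### 3.2 From a Table System to a Labeled Graph

In Algorithm 1, a *line* in the direction of a binary node is a pair of configurations that differ only at that node.

> **Algorithm 1: The LDAG of a Normal System**
>
> **Input:** A normal system with $n$ indices and $m$ tables.
>
> 1. Create observed *core* nodes $Z_1,\dots,Z_n$ and $G_1,\dots,G_m$, with $Z_j\to G_i$ for $j\in N_i$.
> 2. Create an observed node $K$. For each core node $W$, add an observed root $I_W\to W$, called its *switch*, and a latent root $L_W$ with children $W$ and $K$.
> 3. Add a vector $E$ of observed roots, long enough to number the equations, as parents of $K$.
> 4. Add $X$ and $Y$, and latent roots with $K\leftarrow U\to Y$ and $X\leftarrow U'\to Y$. Make $X$ and all of $V=(E,I,G,K)$ parents of $Y$. All observed nodes other than the $Z_j$ are binary.
> 5. Let $R_0$ consist of the values of $V$ in which $E$ names an equation $e$ and, with the data of $e$, one of the following holds.
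>    - **(a)** All switches are 0, the set $A=\{i\in T:G_i=1\}$ is $\{c\}$ or a nonempty subset of $S$, and $K=\mathbf 1[A\in\mathcal A^+]$.
>    - **(b)** Exactly the switch of $G_c$ is 1, $G_S=0$, and $K=0$.
>    - **(c)** Exactly the switches of $G_S$ and $Z_J$ are 1, $G_c=0$, and $K=0$.
> 6. Let $R=\{X=1\}\cup\{V\in R_0\}$. Label the edge from each observed parent into $Y$ with all lines in that direction that lie in $R$. Label $U'\to Y$ with the complement of $R$.
>
> **Return:** The labeled graph.

The set $R$ is connected by labeled lines, because each of its points lies in the subcube $\{X=1\}$ or is joined to it by a line in direction $X$. The labels therefore say exactly two things. On $R$, the probability of $Y=1$ is a single function $\theta(u,u')$ of the latent parents. Outside $R$, it does not depend on $u'$.

The graph is plain. It is maximal, since every line that these two conditions make constant is already labeled. It is regular, since $R$ is nonempty and omits the points with $X=0$, $I=0$, $G=0$.

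The algorithm runs in polynomial time. Indeed, $R$ is decided by a decision tree of polynomial size. The tree reads $X$ and $E$, compares the switches with three patterns, and reads at most four more bits. Its rejecting leaves list the complement of $R$, and pairs of accepting leaves list the lines inside $R$.

**Theorem 3.3.** *Fix domains $\mathcal Z_j$ for the nodes $Z_j$. The output of Algorithm 1 has two models with the same observed law and different effects if and only if the system is solvable on these domains. In that case the models can be chosen so that $L_{Z_j}$ has domain $\mathcal Z_j$ and all other latent nodes are binary.*

We give the argument in Section 5. Our main result follows from it.

**Theorem 3.4.**

1. *For LDAGs with all nodes binary, non-identifiability is $\mathrm{succ}\exists\mathbb R$-complete. This remains true for plain LDAGs, whether their latent nodes are binary or free.*
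2. *For general LDAGs, non-identifiability is $\Sigma^0_1$-complete, and hence undecidable. This remains true for plain LDAGs with only two free observed nodes.*

*Proof.* Proposition 2.1 gives membership. For hardness, combine Proposition 3.1, Lemma 3.2 and Theorem 3.3. In the first case declare the $Z_j$ binary. In the second, declare $Z_1$, $Z_2$ and the latent nodes free. ∎

**Corollary 3.5.** *For binary LDAGs, neither identifiability nor non-identifiability has polynomial-size certificates checkable in polynomial time. For general LDAGs, no calculus with algorithmically checkable derivations is sound and complete for identifiability, and no computable function of the graph bounds the domain sizes needed for a counterexample.*

*Proof.* Certificates would give $\mathrm{NEXP}\subseteq\mathrm{NP}$ or $\mathrm{NEXP}\subseteq\mathrm{coNP}$. The second inclusion implies $\mathrm{NP}=\mathrm{coNP}$, so both contradict the nondeterministic time hierarchy theorem. A sound and complete calculus would make identifiability recursively enumerable, and hence decidable by Proposition 2.1. A computable bound on the domains would also make it decidable. ∎

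### 3.3 Failure on an Open Set of Parameters

In Algorithm 1, identification fails only where certain polynomials vanish. One might hope to recover decidability by ignoring parameter sets of measure zero. The next result rules this out. Its graphs have contexts that mention binary latent nodes, as Tikka et al. (2019) allow.

**Theorem 3.6.** *From an integer polynomial $Q$ one can compute an LDAG, with two free observed nodes and labels only on edges into $Y$, such that:*

1. *If $Q$ has no zero in the positive integers, the effect is identifiable.*
2. *Otherwise, for some domains, there is a nonempty open set of models each of which shares its observed law with a model having a different effect.*

*In particular, it is undecidable whether, for all domains, the effect is determined by the observed law at almost every parameter value.*

## 4 Examples

The smallest instance has no index variables and the single equation $o_2=o_1$. Write $\tau=P(Y=1\mid do(X=1))$ and $p_i=P(G_i=1\mid I=00)$. Proposition 5.1 below gives
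$$\begin{aligned}(p_1-p_2)\,\tau={}&P(Y{=}1,G_2{=}0,K{=}0\mid I{=}10)-P(Y{=}1,G_1{=}0,K{=}0\mid I{=}01)\\&+P(Y{=}1,G{=}10,K{=}1\mid I{=}00)-P(Y{=}1,G{=}01,K{=}1\mid I{=}00).\end{aligned}$$
The effect is determined whenever $p_1\ne p_2$. It is not identifiable, because $p_1=p_2$ is possible. If we add the equation $o_2=o_1+o_3$, the two residuals cannot both vanish, and the effect becomes identifiable.

For a second example, take one index and the equations $\mathbb E_1t_i=1$ and $t_i(f-i)=0$ for $i=1,2,3$. They force $f$ to take the three values $1,2,3$, and they are solvable on any domain with at least three points. The resulting effect is identifiable when $Z_1$ is binary and is not when $Z_1$ is ternary, although no context mentions $Z_1$.

## 5 Theoretical Analysis of the Constructions

**Residuals Reveal the Effect** For any model of the output of Algorithm 1, define
$$\mu_j(z_j)=P(Z_j=z_j\mid I=0),\qquad p_i(z)=P(G_i=1\mid Z=z,I=0).$$
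The $L_W$ are independent and each has one core child. Hence $p_i$ depends only on $z_{N_i}$. Moreover, given $I=0$ and any value of $E$, the quantity $\pi(z,A)$ is the probability that $Z=z$ and $G_T$ equals the indicator vector $\mathbf 1_A$. The residuals (1) are thus functions of the observed law.

For an equation $e$, define the observed quantities
$$\begin{aligned}y_A(z)&=P(Y=1,Z=z,G_T=\mathbf 1_A,K=\mathbf 1[A\in\mathcal A^+]\mid E=e,\ I=0),\\ y'(z)&=P(Y=1,Z=z,G_S=0,K=0\mid E=e,\ I\text{ as in (b)}),\\ y''(z)&=P(Y=1,Z=z,G_c=0,K=0\mid E=e,\ I\text{ as in (c)}).\end{aligned}$$

**Proposition 5.1.** *The observed law determines $P(Y=1\mid do(X=0))$. In every model, $\tau=P(Y=1\mid do(X=1))$ satisfies, for every equation $e$,*
$$\tau\,\rho_e(z_{-J})=\sum_{z_J}\Big[y''-y'-y_{\{c\}}+\sum_{A\in\mathcal A}y_A-\sum_{\emptyset\ne A\subseteq S,\ A\notin\mathcal A}y_A\Big](z).\tag{2}$$

**Solutions Hide the Effect** When all residuals vanish, the outcome mechanism can be changed without any observable trace.

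**Proposition 5.2.** *If the system is solvable on domains $\mathcal Z_j$, there are two models, with the latent domains stated in Theorem 3.3, that have the same observed law and different values of $\tau$.*

We prove these results in Appendices A.3 and A.4. Together they give Theorem 3.3. If the system has no solution on the given domains, every observed law has a nonzero residual, and (2) determines $\tau$. If it has a solution, Proposition 5.2 applies.

**Strict Inequalities and Swaps** For Theorem 3.6 we replace equations by open conditions. A *test system* is an unlabeled DAG with observed nodes $O$, together with events $A_1,\dots,A_r$ that are Boolean functions of its binary nodes, observed or latent. It is *satisfiable* if some model has $P(A_k\mid O=o)>1/2$ for all $k$ and $o$.

**Proposition 5.3.** *From an integer polynomial $Q$ one can compute a test system with two free observed nodes that is satisfiable if and only if $Q$ has a zero in the positive integers.*

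**Proposition 5.4.** *Every test system can be computably extended, by binary nodes and labels on edges into $Y$, to an LDAG with the following property. If the system is unsatisfiable, the effect is identifiable. If it is satisfiable, conclusion 2 of Theorem 3.6 holds.*

The extension uses label switching, which is familiar from mixture models. The data determine two latent probabilities up to a swap, and the swap can be completed to a second model only if every test passes. We prove the two propositions in Appendices A.5 and A.6. With the undecidability of Hilbert's tenth problem, they give Theorem 3.6.

## 6 Discussion

Context-specific knowledge about a single mechanism turns causal identification from a polynomial-time problem into an undecidable one. For binary variables the problem remains decidable, but it is NEXP-hard and has no efficiently checkable analogue of a hedge. A theory like that of ordinary graphs therefore requires restrictions on the labels, such as the root contexts of Mokhtarian et al. (2022). Requiring only that contexts be observed is not enough.

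Two questions remain. We do not know whether one free observed node suffices for undecidability, or whether Theorem 3.6 holds for plain LDAGs.

## A Proofs

### A.1 Proof of Proposition 3.1

An equation such as $\mathbb E_js=1$ abbreviates an averaging equation together with a polynomial equation for a constant table.

*Binary domains.* The following problem is $\mathrm{succ}\exists\mathbb R$-complete (van der Zander et al., 2023). Given circuits $\Gamma_0,\dots,\Gamma_6:\{0,1\}^M\to\{0,1\}^N$, decide whether some $x:\{0,1\}^N\to[-1/8,1/8]$ satisfies, for all $s$,
$$x(\Gamma_0s)=\tfrac18,\qquad x(\Gamma_1s)+x(\Gamma_2s)=x(\Gamma_3s),\qquad x(\Gamma_4s)\,x(\Gamma_5s)=x(\Gamma_6s).$$

Use $M+3N$ indices, grouped as $z=(s,t_1,t_2,t_3)$, and write $t=(t_1,t_2,t_3)$. For each index add a table $b_j(z_j)$ with $b_j^2=b_j$ and $2\mathbb E_jb_j=1$. On a binary domain, these equations say that $\mu_j$ is uniform and $b_j$ is a bijection onto $\{0,1\}$. After renaming values, $b_j(z_j)=z_j$.

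With one table and one polynomial equation per gate, we can now define the indicator $[\cdot]$ of any circuit predicate of $z$. Add tables $x_1(t_1),x_2(t_2),x_3(t_3),r(t_1)$ and the equations
$$[t_1=t_2](x_1-x_2)=0,\qquad [t_1=t_3](x_1-x_3)=0,\qquad 64x_1^2+r^2=1,$$
$$[t_1=\Gamma_0s](8x_1-1)=0,$$
$$[t=(\Gamma_1s,\Gamma_2s,\Gamma_3s)](x_1+x_2-x_3)=0,\qquad [t=(\Gamma_4s,\Gamma_5s,\Gamma_6s)](x_1x_2-x_3)=0.$$
The first line says that $x_1,x_2,x_3$ are the same function, with values in $[-1/8,1/8]$. The other lines are the given equations.

*Finite domains.* Deciding whether an integer polynomial $Q(x_1,\dots,x_k)$ has a zero in the nonnegative integers is $\Sigma_1^0$-complete (Matiyasevich, 1993). Take constant tables $x_i$ and tables $f(z_1)$, $g(z_2)$, $s(z_1,z_2)$, $s'(z_1,z_2)$, $t_i(z_1)$. Impose $Q(x)=0$ and
$$\begin{aligned}\mathbb E_2s&=1,& s\,f\,(f-1-g)&=0,\\ \mathbb E_1s'&=1,& s'(f-g)&=0,\\ \mathbb E_1t_i&=1,& t_i(f-x_i)&=0.\end{aligned}$$

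Let $F$ be the range of $f$ in a solution. A table with mean one is nonzero somewhere. The first row therefore shows that $a-1$ is a value of $g$ whenever $a\in F\setminus\{0\}$. The second shows that every value of $g$ lies in $F$. Since $F$ is finite, it consists of nonnegative integers. The third row gives $x_i\in F$, so $x$ is a zero of the required kind.

Conversely, let $x$ be such a zero. Take both domains to be $\{0,\dots,N\}$ with $N\ge\max(1,x_1,\dots,x_k)$. Use uniform distributions and let $f$ and $g$ be the identity. Let $s$, $s'$ and $t_i$ be $N+1$ times the indicators of $z_2=\max(z_1-1,0)$, of $z_1=z_2$ and of $z_1=x_i$, respectively. All equations hold. ∎

### A.2 Proof of Lemma 3.2

Odds range over all positive reals, so we may treat them as arbitrary positive tables.

For an equation $f_c=\mathbb E_jf_a$, introduce a positive constant $\lambda$ and positive tables $o',o''$ with the arguments of $f_a,f_c$, respectively. Replace the equation by
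$$2o'=(1+\lambda f_a)(1+o'),\qquad 2o''=(1+\lambda f_c)(1+o''),\qquad p''=\mathbb E_jp'.$$
The first two equations say that $p'=(1+\lambda f_a)/2$ and $p''=(1+\lambda f_c)/2$. The third is then equivalent to the original one. On finite domains, a small $\lambda$ puts $p'$ and $p''$ in $(0,1)$.

It remains to treat polynomial equations. Write each real table as a difference of two positive tables with the same arguments. The constant $o_a=1$ is defined by $o_c=o_ao_b$ and $o_c=o_b$, with fresh tables. The constant zero is $1-1$, and a positive table $o$ is $(o+1)-1$.

Represent each subformula as a difference of two positive tables of all the indices. Negation exchanges the two tables, addition is componentwise, and
$$(v-w)(v'-w')=(vv'+ww')-(vw'+wv').$$
Each step uses a bounded number of fresh tables and of sum and product equations. The final condition $v-w=0$ is an equation of the first normal form. Further equations of that form provide copies that make the tables in each equation distinct. ∎

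### A.3 Proof of Proposition 5.1

On $\{V\in R_0\}$, the mechanism of $Y$ does not depend on $X$. On $\{V\notin R_0,X=0\}$, it depends only on $(V,U)$, which is independent of $X$. Therefore
$$P(Y=1\mid do(X=0))=P(Y=1,V\in R_0)+P(Y=1,V\notin R_0\mid X=0).$$

Since $\{X=1\}\subseteq R$, we have $\tau=\mathbb E\,\theta(U,U')$. Fix $e$, and let $\ell$ denote a value of all the $L_W$. For a switch vector $s$ and $A\subseteq T$, define
$$\kappa(\ell)=\sum_{u,u'}P(u)P(u')\,\theta(u,u')\,P(K=0\mid\ell,u,e),$$
$$D_s(z,A)=\sum_\ell P(\ell)\,\kappa(\ell)\,P(Z=z,G_T=\mathbf 1_A\mid\ell,I=s).$$
Replacing $K=0$ by $K=1$ in the definition of $\kappa$ gives $\tau-\kappa$. The events defining $y_A$, $y'$ and $y''$ lie in $R_0$, where the mechanism of $Y$ is $\theta$. Hence
$$D_0(z,A)=\begin{cases}\tau\pi(z,A)-y_A(z),&A\in\mathcal A^+,\\ y_A(z),&\emptyset\neq A\subseteq S,\ A\notin\mathcal A.\end{cases}\tag{3}$$

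Likewise $y'(z)=D_s(z,\emptyset)+D_s(z,\{c\})$ with $s$ as in (b). This sums out $G_c$, which removes the only factor affected by its switch. Thus
$$y'(z)=D_0(z,\emptyset)+D_0(z,\{c\}).\tag{4}$$

Finally $y''(z)=\sum_{A\subseteq S}D_s(z,A)$ with $s$ as in (c). Here every $G_i$ with $i\ne c$ is summed out. Since $Z_J$ contains no parent of $G_c$, summing over $z_J$ also removes the factor of $Z_J$. No switched factor remains, so
$$\sum_{z_J}y''(z)=\sum_{z_J}\sum_{A\subseteq S}D_0(z,A).\tag{5}$$

Sum (4) over $z_J$ and subtract it from (5). The terms $D_0(z,\emptyset)$ cancel, leaving
$$\sum_{z_J}(y''-y')(z)=\sum_{z_J}\Big[\sum_{\emptyset\ne A\subseteq S}D_0(z,A)-D_0(z,\{c\})\Big].$$
Substituting (3) gives (2). ∎

### A.4 Proof of Proposition 5.2

Let $(\mu,p)$ be a solution. The two models will differ only in the table of $Y$.

*Core nodes.* Let $E$ and $I$ be uniform, and let $L_{Z_j}$ have law $\mu_j$. When its switch is 0, $Z_j$ copies $L_{Z_j}$ with probability $1/2$ and is otherwise a fresh draw from $\mu_j$. When its switch is 1, it is always a fresh draw.

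Let $L_{G_i}$ be uniform on $\{-1,1\}$. Fix $\gamma>0$ smaller than all the numbers $p_i(z)$ and $1-p_i(z)$. When its switch is 0, $G_i$ equals 1 with probability $p_i(z)+\gamma L_{G_i}$. When its switch is 1, it is a fair coin. At $I=0$ these choices reproduce $(\mu,p)$.

*The node $K$.* Fix $e$, and now let $\ell$ collect only the latent parents of $Z$ and $G_T$. The square matrix $P(Z=z,G_T=\mathbf 1_A\mid\ell,I=0)$ is a product of two invertible matrices. The first generates $z$, and is a tensor product of matrices with eigenvalues $1$ and $1/2$. The second generates $G_T$. It is block diagonal in $z$, and each block is a tensor product of $2\times2$ matrices with determinant $\pm2\gamma$.

Since $P(\ell)>0$, there is therefore a real function $\varphi_e(\ell)$ with
$$\sum_\ell P(\ell)\varphi_e(\ell)P(Z=z,G_T=\mathbf 1_A\mid\ell,I=0)=D^*(z,A),$$
where
$$D^*(z,A)=\begin{cases}\pi(z,A),&A\in\mathcal A^+,\\-\pi(z,\{c\}),&A=\emptyset,\\0,&\text{otherwise.}\end{cases}$$
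Set $\varphi_e=0$ for unused values of $E$. Let $U$ be uniform on $\{0,1\}$ and put
$$P(K=0\mid\ell,u,e)=\tfrac12+u\,\varepsilon\,\big(\varphi_e(\ell)-\tfrac12\big),$$
with $\varepsilon\in(0,1)$ small enough that these numbers lie in $(0,1)$. For $\delta(1)=1$ and $\delta(0)=\varepsilon-1$ we get
$$\sum_u\delta(u)P(K=0\mid\ell,u,e)=\varepsilon\varphi_e(\ell),\qquad\sum_u\delta(u)P(K=1\mid\ell,u,e)=\varepsilon\big(1-\varphi_e(\ell)\big).\tag{6}$$

*Treatment and outcome.* Let $U'$ be uniform on $\{0,1\}$, with $P(X=1\mid u')=(1+u')/3$. For $\delta'(0)=2$ and $\delta'(1)=-1$ we have
$$\sum_{u'}\delta'(u')P(X=1\mid u')=0.\tag{7}$$
In the first model, $Y$ is always a fair coin. In the second, $Y$ is a fair coin outside $R$, and on $R$ we take $\theta(u,u')=\frac12+\frac18\delta(u)\delta'(u')$. Both models are strictly positive and respect the labels. Their values of $\tau$ differ by $\varepsilon/32$.

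*The observed laws agree.* It suffices to compare configurations with $Y=1$. Outside $R$ the tables coincide, and for $X=1$ the difference vanishes by (7).

Suppose that $X=0$ and $V\in R_0$. The $G_i$ with $i\notin T$ contribute a separate factor, because $\varphi_e$ does not involve their latent parents. By (6), the difference is a multiple of
$$\sum_\ell P(\ell)\,P(Z=z,G_T=\mathbf 1_A\mid\ell,I)\times\begin{cases}\varphi_e(\ell),&K=0,\\1-\varphi_e(\ell),&K=1.\end{cases}$$
We evaluate this sum in the three cases defining $R_0$.

- In case (a), it is $\pi(z,A)-D^*(z,A)=0$ if $A\in\mathcal A^+$, and $D^*(z,A)=0$ otherwise.
- In case (b), $G_c$ is an independent fair coin. The sum is $\frac12[D^*(z,\emptyset)+D^*(z,\{c\})]=0$.
- In case (c), $G_S$ and $Z_J$ are independent noise, and $G_c$ does not depend on $Z_J$. The sum is a multiple of $\sum_{z_J}\sum_{A\subseteq S}D^*(z,A)=\rho_e(z_{-J})$, which vanishes because $(\mu,p)$ is a solution. ∎

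### A.5 Proof of Proposition 5.3

*Step 1: strict inequalities.* Write $Q=Q^+-Q^-$, where both parts have nonnegative integer coefficients. Our unknowns are the positive endpoints of nonempty open intervals $\mathcal I_1(z_1)$ and $\mathcal I_2(z_2)$, and of constant intervals $(a_i,b_i)$, one for each variable of $Q$. Write $\Subset$ for inclusion that is strict at both endpoints. Require
$$\forall z_j\ \exists z_{j'}:\quad 1\in\mathcal I_j(z_j)\ \text{ or }\ \mathcal I_{j'}(z_{j'})+1\Subset\mathcal I_j(z_j)\qquad\text{for }\{j,j'\}=\{1,2\},$$
$$\forall z_2\ \exists z_1:\quad\mathcal I_1(z_1)\Subset(a_i,b_i)\qquad\text{for each }i,$$
$$Q^+(b)<Q^-(a)+1,\qquad Q^-(b)<Q^+(a)+1.$$

On finite domains, induction on length shows that every interval $\mathcal I_j(z_j)$ contains a positive integer. Each $(a_i,b_i)$ then contains a positive integer $x_i$. Monotonicity of $Q^\pm$ gives $|Q(x)|<1$, so $Q(x)=0$.

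Conversely, given a zero $x$, take domains $\{1,\dots,N\}$ with $N\ge\max(2,\max_i x_i)$. Let $\mathcal I_j(z)$ have center $z$ and radius $\varepsilon z$. Let $(a_i,b_i)$ have center $x_i$ and radius $\varepsilon(N+1)$. All requirements hold for small $\varepsilon$.

*Step 2: removing connectives.* Write each endpoint as $p/(1-p)$ and clear denominators. From now on, all tables take values in $(0,1)$.

Replace each requirement $\forall z_1\exists z_2\,\psi$ by a fresh table $p(z_1,z_2)$, the universal requirement "$2p<1$ or $\psi$", and
$$\forall z_1\ \exists z_2:\quad p(z_1,z_2)>\tfrac12.\tag{8}$$
These imply the original requirement. Conversely, if the original holds, take $p=3/4$ where $\psi$ holds and $p$ just below $1/2$ elsewhere. This gives the stronger property
$$\text{for each }z_1,\text{ the uniform average of }p(z_1,\cdot)\text{ exceeds }\tfrac12.\tag{9}$$
Requirements with the indices exchanged are treated symmetrically, here and below.

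Put the universal requirements in conjunctive normal form. A clause $\bigvee_i(q_i>0)$ holds if and only if $\sum_i\lambda_iq_i>0$ for some fresh tables $\lambda_i(z_1,z_2)\in(0,1)$. We are left with polynomial inequalities $q>0$ and requirements (8).

*Step 3: comparing probabilities.* Create free observed nodes $Z_1,Z_2$. Give each $Z_j$ two root parents: a free latent node $L_j$ and a binary observed node $I_j$. Put $O=(Z_1,Z_2,I_1,I_2)$. All further nodes are binary and latent, and we call them coins. Represent each table by a coin whose parents are its indices.

A *comparison* requires $P(A\mid o)>P(B\mid o)$ for all $o$. To express $q>0$ by comparisons, write it as $q^+>q^-$, where both sides are nonempty sums of monomials with coefficient one. Repetitions and the monomial $1$ are allowed.

For each occurrence of a table, create a fresh coin with the same parents. Require its probability to be below the table if the occurrence is in $q^+$, and above it if the occurrence is in $q^-$. Assign to the monomials distinct outcomes $\Lambda_s$ of a string of fresh root coins, the first of which indicates the side. Require each outcome assigned to $q^+$ to be less likely than each outcome assigned to $q^-$. Finally, let
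$$A^\pm=\bigcup_{s\text{ in }q^\pm}\big(\Lambda_s\cap\{\text{all coins of monomial }s\text{ equal }1\}\big),$$
and require $P(A^+\mid o)>P(A^-\mid o)$.

Let $\lambda$ be the largest probability of an outcome assigned to $q^+$. These comparisons give $\lambda q^+\ge P(A^+\mid o)>P(A^-\mid o)\ge\lambda q^-$, so $q>0$. Conversely, suppose that $q>0$ on finite domains. The comparisons then hold when the fresh coins are close enough to their tables on the required sides, the first root coin slightly favors $q^-$, and the other root coins are fair.

For each requirement (8), add a coin $W^*$ with parents $Z_1$ and $L_2$. Require
$$P(W^*=1\mid o)>\tfrac12\ \text{ when }I_2=1,\qquad p(z)>P(W^*=1\mid o)\ \text{ when }I_2=0.\tag{10}$$
The average of $P(W^*=1\mid o)$ over $z_2\sim P(\cdot\mid I_2)$ is $\sum_\ell P(L_2=\ell)P(W^*=1\mid z_1,\ell)$, whatever the value of $I_2$. Hence (10) implies (8).

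Conversely, assume (9). Let $L_j$ be uniform on the domain of $Z_j$. Let $Z_j$ be independent of $L_j$ when $I_j=1$, and a slightly noisy copy of it when $I_j=0$. Set $P(W^*=1\mid z_1,\ell)=p(z_1,\ell)-\gamma$. Taking first $\gamma>0$ and then the noise small enough gives (10).

*Step 4: tests.* Add root coins $C_1,C_2$, and consider the disjoint events $\Lambda=C_1\wedge C_2$ and $\Lambda'=\neg C_1$. Include the tests $\neg\Lambda$ and $\neg\Lambda'$, which force $P(\Lambda)$ and $P(\Lambda')$ below $1/2$. Replace each comparison of $A$ with $B$ by the test
$$(\Lambda\wedge A)\vee(\Lambda'\wedge\neg B).$$
If it passes, then $\frac12P(A\mid o)+\frac12(1-P(B\mid o))>\frac12$, which is the comparison. Conversely, $P(\Lambda)$ and $P(\Lambda')$ can both be made arbitrarily close to $1/2$ from below. Finitely many valid comparisons therefore give passing tests. To impose a test only when $I_j=i$, as in (10), take its disjunction with $\{I_j\ne i\}$. ∎

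### A.6 Proof of Proposition 5.4

*The graph.* Add the following binary nodes:

- observed roots $B_0,B_1$, and a vector $E$ of observed roots;
- latent roots $H_1,H_2,U$;
- the treatment $X$, with parent $U$;
- a latent node $W$, with parents $O$ and $E$.

The value of $E$ selects an event $\Phi_E$ from the list
$$H_1\wedge H_2,\quad H_1\vee H_2,\quad X\wedge U,\quad\neg X\wedge U\wedge H_1,\quad A_k,\quad F_k\qquad(1\le k\le r),$$
where
$$F_k=(H_1\wedge\neg H_2\wedge W\wedge A_k)\ \vee\ \big(\neg H_1\wedge H_2\wedge\neg(W\wedge A_k)\big).$$
Unused values select the false event. Put $\Phi=B_1\vee(B_0\wedge\Phi_E)$. The parents of $Y$ are the nodes on which $\Phi$ depends. Label every line on which $\Phi$ is constant.

Each true configuration lies in the subcube $\{B_1=1\}$ or is joined to it by a labeled line. The same holds for false configurations and $\{B_0=B_1=0\}$. The labels therefore say exactly that $Y=1$ has one probability $a$ when $\Phi$ is true and one probability $b$ when it is false.

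*What is observed.* Write
$$h_i=P(H_i=1),\qquad u_x=P(U=1\mid X=x),\qquad r_k(o)=P(A_k\mid o).$$
Let $w_k(o)$ be the probability that $W=1$ given $o$ and the value of $E$ that selects $F_k$. The observed law determines $a$, $b$ and the law of $(O,E,B_0,B_1,X)$. If $a\ne b$, its remaining content is exactly the list
$$h_1h_2,\quad h_1+h_2,\quad u_1,\quad u_0h_1,\quad r_k(o),\quad h_2(1-h_1)+(h_1-h_2)\,w_k(o)\,r_k(o).\tag{11}$$

Under $do(X=x)$, the two listed events that involve $X$ have probabilities $xP(U=1)$ and $(1-x)P(U=1)h_1$. All other listed events keep their observational probabilities.

*Unsatisfiable systems.* Take two models with the same observed law and different effects, and mark the parameters of the second with primes. Then $a\ne b$, since otherwise both effects equal $a$. By (11), the pairs $(h_1,h_2)$ and $(h_1',h_2')$ agree up to order.

If $h_1'=h_1$, then $u_0$, $u_1$ and hence $P(U=1)$ agree, so the effects agree. Thus $h_1'=h_2\ne h_1=h_2'$. Equating the last entries of (11) and dividing by $h_1-h_2$ gives
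$$\big(w_k(o)+w_k'(o)\big)\,r_k(o)=1.\tag{12}$$
Since $w_k,w_k'<1$, we get $r_k(o)>1/2$ for all $k$ and $o$. The test system is therefore satisfiable, which proves the first claim.

*Satisfiable systems.* Fix domains on which the system is satisfiable. Consider the models with
$$a\ne b,\qquad h_1<h_2,\qquad r_k(o)>\tfrac12,\qquad 0<\frac1{r_k(o)}-w_k(o)<1\quad\text{for all }k,o.$$
This set is open. It is nonempty, because we may take $w_k=1/(2r_k)$.

Given a model in this set, swap $h_1$ and $h_2$ and put
$$w_k'=\frac1{r_k}-w_k,\qquad u_0'=\frac{u_0h_1}{h_2}.$$
Keep $u_1$, the law of $X$ and everything else. The result is a strictly positive model, since any positive joint law of $(U,X)$ factors along $U\to X$. It satisfies (12), so all entries of (11) are unchanged and the observed laws agree. However, $u_0'<u_0$, so $P(U=1)$ changes. Since $a\neq b$ and the event $X\wedge U$ is selected with $B_0=1$, $B_1=0$ with positive probability, $P(Y=1\mid do(X=1))$ changes as well. ∎
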